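# Convergence and Contracts for a Misspecified Agent with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bayesian agent who works under a fixed contract and learns with a misspecified model. With three or more actions his behavior can cycle forever, which leaves Berk-Nash equilibrium without a learning foundation. We supply that foundation for generalized linear models with a polytope of parameters. The number of actions and the dimension are arbitrary, and neither exploration nor identification is assumed. Suppose the agent is never indifferent among three best actions unless he overrates all three or underrates all three. Then, almost surely and for every discount factor, all limit points of his action frequencies and posteriors are Berk-Nash equilibria. The condition holds under diminishing returns to effort, whatever the true outcome distributions, and the agent then eventually uses at most two adjacent actions. It also holds under overconfidence, which drives him to the least favorable beliefs in his model. Under diminishing returns and the spanning condition, we compute the revenue-optimal contract in polynomial time for any number of actions and outcomes.

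## 1 Introduction

A principal who writes a contract needs to predict what the agent will do under it. When the agent has a wrong model of how actions affect outcomes, the standard prediction is the Berk-Nash equilibrium of Esponda and Pouzo (2016). The agent best responds to a belief, and that belief gives the best fit, within his model, to the data his own actions generate. The case for this concept rests on learning, so it matters whether learning leads there.

Li and Oikonomou (2024) study this question for an agent with finitely many candidate beliefs. For two actions and generic beliefs, they prove that action frequencies converge to an equilibrium and give an efficient algorithm for the optimal contract. For three actions they exhibit a cycle, and for many actions they prove that equilibria are conditionally hard to compute. They ask which solution concept is appropriate beyond two actions.

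We show that Berk-Nash equilibrium remains appropriate, with any number of actions, for a large class of agents who learn by fitting a regression. Each action has an index that is affine in an unknown parameter, and the index determines the subjective outcome distribution. The parameter ranges over a polytope of any dimension. In such models, learning can fail to approach equilibrium only if three optimal actions tie without being all overrated or all underrated (Theorem 1).

Two familiar assumptions exclude such ties.

- **Diminishing returns.** If perceived utility is strictly concave in effort, the agent eventually uses at most two adjacent effort levels. For almost all costs, his action frequencies converge to a single equilibrium. The truth need not have diminishing returns or be close to his model.
- **Overconfidence.** If every belief promises more than the agent can really earn, no concavity is needed. His equilibria correspond to the saddle points of a zero-sum game against nature, and his perceived utility converges to its value.

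We then solve the principal's problem. Under diminishing returns and the spanning condition on beliefs, an optimal contract can be computed exactly in polynomial time (Theorem 2). With two outcomes we can also optimize against the worst equilibrium, which gives a revenue guarantee along almost every learning path.

The main difficulty is that actions may be played at very different rates. An action of vanishing frequency can determine the beliefs that decide what is played next, and limiting frequencies do not record this. We therefore follow the vector of perceived utilities, using estimates that are uniform over all action counts. The central step shows that the agent can pass from clearly overrating his best actions to clearly underrating them, but eventually cannot pass back.

### 1.1 Related Work

Berk (1966) characterizes misspecified posteriors under exogenous data, and Nyarko (1991) shows that endogenous data can make actions cycle. Esponda and Pouzo (2016) and Fudenberg, Lanzani and Strack (2021) describe the possible limits of behavior, and Jin (2026) refines them for a continuum of parameters. Esponda and Pouzo also show that suitably chosen vanishing mistakes can lead to a given equilibrium. Our theorem concerns every policy with vanishing mistakes, including exact optimization.

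Convergence is well understood for two candidate models (Fudenberg, Romanyuk and Strack, 2017) and for classes of one-dimensional models (Heidhues, Kőszegi and Strack, 2018, 2021). Frick, Iijima and Ishii (2023) give stability criteria based on an order over models. The closest general framework is that of Esponda, Pouzo and Yamamoto (2021). They approximate action frequencies by a differential inclusion, analyze it for one-dimensional models, and give a three-action example with cycles. We do not use this inclusion, and we know of no earlier convergence theorem covering the multidimensional class studied here. Our result does not contain the two-action theorem of Li and Oikonomou (2024), whose belief sets are finite.

Slivkins, Xu and Zuo (2025) and Kaji, Kandori and Yamamoto (2026) study incomplete learning under correct specification. Dai, Chen and Qian (2026) study misspecified posterior sampling.

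We borrow three techniques. The sign-preserving decomposition in Lemma 7 comes from proximity theorems in optimization (Cook et al., 1986; Hochbaum and Shanthikumar, 1990). The induction in Lemma 3 is in the spirit of Robinson (1951). The treatment of patient agents is the standard argument that the value of information vanishes (cf. Easley and Kiefer, 1988).

## 2 Preliminaries

The agent chooses from a finite set $A$. Action $a$ costs $c_a$ and produces an outcome $r\in R$ with true distribution $F_a$. Outside Sections 4 and 5, $R$ need not be finite.

**Contracts and utilities.** A contract $P:R\to\mathbb R_+$ specifies a payment for each outcome. The agent receives $P(r)-c_a$ and the principal receives $r-P(r)$. The contract is fixed over time.

### 2.1 Subjective Beliefs and Misspecification

The agent's parameter $\omega$ lies in a polytope $\Omega\subset\mathbb R^d$ with nonempty interior. His prior has a density that is bounded above and away from zero on $\Omega$.

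Action $a$ has an affine *index* $\theta_a(\omega)$, with range $Z_a=\theta_a(\Omega)$. At index $z$, the agent believes that the outcome has a positive density $B_a(r\mid z)$ with respect to a fixed $\sigma$-finite measure. Define

$$V_a(z)=\mathbf E_{r\sim B_a(\cdot\mid z)}[P(r)]-c_a,\qquad f_a(z)=\mathbf E_{r\sim F_a}[-\log B_a(r\mid z)].$$

Up to an additive constant, $f_a$ is the Kullback-Leibler divergence whenever that divergence is finite.

**Assumption 1 (Generalized linear beliefs).** For each action $a$:

- On an open interval containing $Z_a$, the function $-\log B_a(r\mid z)$ is convex and differentiable in $z$ and $F_a$-integrable in $r$, and $f_a$ is strictly convex.
- $V_a$ is continuous and strictly monotone on $Z_a$.

Examples include linear probability and logit models with a bonus for success, and Gaussian regression with increasing affine payoffs. The true distribution need not belong to the agent's family.

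By dominated convergence and convexity, $f_a$ is continuously differentiable. Changing the sign of an index if necessary, we take every $V_a$ to be increasing. Action $a$ is *overrated* at $z$ if $f_a'(z)>0$, and *underrated* if $f_a'(z)<0$. With two outcomes, these mean that its perceived utility is above or below its true utility.

A *best response* to $\mu\in\Delta(\Omega)$ is an action maximizing $\mathbf E_\mu[V_a(\theta_a)]$.

**Assumption 2 (No mixed three-way ties).** Suppose three distinct actions are best responses to some $\mu$, and each of their indices is $\mu$-almost surely constant. Then at these index values the three are all overrated or all underrated.

If the $V_a$ are affine, it suffices to check point masses $\mu$.

#### 2.1.1 Berk-Nash Equilibrium

A pair $(\alpha,\mu)\in\Delta(A)\times\Delta(\Omega)$ is a *Berk-Nash equilibrium* if it satisfies two conditions.

- *Optimality.* Every action in the support of $\alpha$ is a best response to $\mu$.
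- *Consistency.* $\mu$ is supported on the minimizers of $\sum_a\alpha_af_a(\theta_a(\omega))$ over $\Omega$.

We also call $\alpha$ itself an equilibrium.

#### 2.1.2 Bayesian Learning Agent

In period $t$ the agent holds posterior $\mu_{t-1}$, chooses $a_t$, observes a fresh draw from $F_{a_t}$, and updates by Bayes' rule. Let $N_a(t)$ count the plays of $a$ up to period $t$, and let $\alpha_t=(N_a(t)/t)_{a\in A}$. The agent is *asymptotically myopic* if, almost surely,

$$\max_a\mathbf E_{\mu_{t-1}}[V_a(\theta_a)]-\mathbf E_{\mu_{t-1}}[V_{a_t}(\theta_{a_t})]\to0 .$$

This includes a myopic agent with any tie-breaking rule. It also includes patient agents, as we prove in Appendix A.

**Proposition 1.** Under Assumption 1, an agent who maximizes subjective discounted utility after every history, with any discount factor below one, is asymptotically myopic.

## 3 Convergence to Berk-Nash with Many Actions

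**Theorem 1.** Under Assumptions 1 and 2, the following hold with probability one for every asymptotically myopic agent.

1. Every limit point of $(\alpha_t,\mu_t)$, with the weak topology on posteriors, is a Berk-Nash equilibrium.
2. If no posterior has three best responses, at most two actions are played infinitely often.

The set of limit points of $\alpha_t$ is connected, so $\alpha_t$ converges whenever the equilibrium distributions are isolated.

We first reduce the theorem to a statement about one deterministic path. The proofs of Lemmas 1, 2, 3 and 5 are in Appendix A. All vector norms are maximum norms.

### 3.1 The Path of Perceived Utilities

Fix a realization, and let $I$ be the set of actions played infinitely often. Let $\Theta\subset\mathbb R^I$ be the image of $\Omega$ under $(\theta_a)_{a\in I}$. For $N\in(0,\infty)^I$, define the *best fit* and its perceived utilities by

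$$q(N)=\arg\min_{\theta\in\Theta}\sum_{a\in I}N_af_a(\theta_a),\qquad x_a(N)=V_a(q_a(N)).$$

The best fit is unique, continuous in $N$, and unchanged when $N$ is rescaled.

Define the *target* $y_a$ to be $V_a(z)$ if $f_a'(z)=0$ for some $z\in Z_a$. Set $y_a=-\infty$ if $f_a'>0$ throughout $Z_a$, and $y_a=+\infty$ if $f_a'<0$ throughout. Then $a$ is overrated exactly when $x_a>y_a$, and underrated exactly when $x_a<y_a$.

The constants in the next lemma do not depend on the counts, however unbalanced these are.

**Lemma 1.** For every $\ell>0$ there are $\delta(\ell),\psi(\ell)>0$ such that the following hold for all $N$.

(a) If differentiable functions $\hat f_a$ satisfy $|\hat f_a'-f_a'|\le\delta(\ell)$ on $Z_a$, then every minimizer of $\sum_aN_a\hat f_a(\theta_a)$ over $\Theta$ is within $\ell$ of $q(N)$.

(b) If $N'\ge N$ coordinatewise and $\|x(N')-x(N)\|\ge\ell$, then some $a$ with $N'_a>N_a$ satisfies

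$$x_a(N)+\psi(\ell)\le x_a(N')<y_a\quad\text{or}\quad y_a<x_a(N')\le x_a(N)-\psi(\ell).$$

From now on $N(t)$ denotes the vector of counts of the actions in $I$.

**Lemma 2.** Under any policy, almost surely, $\mu_t\big(|\theta_a-q_a(N(t))|>\ell\big)\to0$ for every $a\in I$ and $\ell>0$.

Interpolate $N(t)$ linearly between periods, and write

$$x(u)=x(N(u)),\qquad m(u)=\max_{a\in I}x_a(u).$$

Action $a_t$ is *active* at every time in $[t-1,t]$, so two actions are active at a switch. Action $a$ is *used* in $[s,t]$ if $N_a(t)>N_a(s)$. It *advances* on $[s,t]$ if

$$x_a(s)<x_a(t)<y_a\quad\text{or}\quad y_a<x_a(t)<x_a(s).$$

"Late" means after a time that may depend on the realization and on the constants already fixed. The path has three properties.

**(P) Progress.** If $x(t)\ne x(s)$, some action used in $[s,t]$ advances. If $\|x(t)-x(s)\|\ge\ell$, some used action advances by at least $\psi(\ell)$. In particular, if only $a$ is used, $x_a(t)$ lies weakly between $x_a(s)$ and $y_a$.

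**(G) Greediness.** For every $\varepsilon>0$, an action active at a late time $u$ has $x_a(u)\ge m(u)-\varepsilon$.

**(L) Limits.** Suppose $\mu_{t_j}\to\mu$ and $q(N(t_j))\to q^*$ along periods $t_j\to\infty$. Then $\theta_a=q_a^*$ holds $\mu$-almost surely for all $a\in I$. Every maximizer of $V_a(q_a^*)$ over $I$ is a best response to $\mu$ among all of $A$.

Property (P) is Lemma 1(b). Lemma 1(a), applied with $\hat f_a=(N_a(u)/N_a(t-1))f_a$, shows that the variation of $x$ within one period tends to zero. Properties (G) and (L) then follow from Lemma 2 and asymptotic myopia. By compactness of $\Delta(\Omega)$, every limit point of $x(u)$ arises as in (L).

### 3.2 Ruling Out Cycles

An interval is *falling* if every action used in it is overrated throughout the interval. It is *rising* if every action used in it is underrated throughout.

**Lemma 3.** For every $\ell>0$ there is $\gamma>0$ with the following property. If $[s,t]$ is late and $\|x(t)-x(s)\|\ge\ell$, then $m(t)\le m(s)-\gamma$ when the interval is falling, and $m(t)\ge m(s)+\gamma$ when it is rising.

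The harder case is when the agent alternates between an overrated and an underrated action. For $\beta>0$, call a time $u$

- *$\beta$-optimistic* if every $a\in I$ with $x_a(u)\ge m(u)-\beta$ has $x_a(u)\ge y_a+\beta$;
- *$\beta$-pessimistic* if every such $a$ has $x_a(u)\le y_a-\beta$.

A time of either kind is *$\beta$-signed*. Each property is preserved when $\beta$ decreases.

**Lemma 4.** Let $|I|\ge2$ and $0<2\varepsilon<\beta$. On every late interval $[s,t]$ in which at most two actions are used:

(i) if $s$ is $\beta$-pessimistic, then $m(t)\ge m(s)-4\varepsilon$;

(ii) if $t$ is $\beta$-optimistic, then $m(t)\le m(s)+2\varepsilon$;

(iii) it is impossible that $s$ is $\beta$-pessimistic and $t$ is $\beta$-optimistic.

*Proof.* The case $s=t$ is immediate. Otherwise choose distinct $a,c\in I$ that include all used actions, labeled so that $y_c\le y_a$. One of them is active at each time in $[s,t]$. Assume (G) holds with $\varepsilon$. We establish four estimates.

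*Floor: $m(t)\ge\lambda-2\varepsilon$, where $\lambda=\min\{m(s),y_c\}$.* Let $b$ be the first action used, and let $u\le t$ end its first run. By (G) and (P), $x_b(u)\ge\lambda-\varepsilon$. If $u=t$ we are done. Otherwise both actions are active at $u$, so both have utility at least $\lambda-2\varepsilon$ there. Either $x(t)=x(u)$, or one of them advances on $[u,t]$. Since both targets are at least $\lambda$, the bound follows in either case.

*Ceiling: $m(t)\le\Lambda+2\varepsilon$, where $\Lambda=\max\{m(s),y_a\}$.* Let $b$ be the last action used, and let $u\ge s$ begin its last run. If $u=s$, then $x_b(u)\le\Lambda$. Otherwise (P) on $[s,u]$ shows that one of the two actions has utility at most $\Lambda$ at $u$. Both are active there, so $x_b(u)\le\Lambda+\varepsilon$. By (P), $x_b(t)\le\Lambda+\varepsilon$, and (G) gives the bound.

*Forward barrier: if $\xi=x_a(s)$ satisfies $\max\{x_c(s),y_c\}+\varepsilon<\xi<y_a$, then $x_a(t)\ge\xi$.* Suppose not, and let $u\in[s,t)$ be the last time with $x_a(u)=\xi$. Action $a$ does not advance on $[s,u]$. Hence either $x(u)=x(s)$ or $c$ advances, and in both cases

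$$x_c(u)\le\max\{x_c(s),y_c\}<\xi-\varepsilon .$$

By (G), only $a$ is used just after $u$. Since $\xi<y_a$, its utility cannot fall there. This contradicts $x_a<\xi$ on $(u,t]$.

*Backward barrier: if $\zeta=x_c(t)$ satisfies $\zeta>y_c$ and $\zeta>x_a(t)+\varepsilon$, and if $x_a(t)\le y_a$, then $x_c(s)\ge\zeta$.* Suppose not, and let $u\in(s,t]$ be the first time with $x_c(u)=\zeta$. Action $c$ does not advance on $[u,t]$. Hence either $x(u)=x(t)$ or $a$ advances, necessarily upward. Thus $x_a(u)\le x_a(t)<\zeta-\varepsilon$, and only $c$ is used just before $u$. Its utility rises there to $\zeta>y_c$, contradicting (P).

We now prove (i). If $m(s)\le y_c+2\varepsilon$, use the floor. If $m(s)>y_c+2\varepsilon$, pessimism forces $x_c(s)<m(s)-\beta$. So $a$ is active and underrated at $s$, and the forward barrier applies:

$$x_a(t)\ge x_a(s)\ge m(s)-\varepsilon>x_c(s).\tag{1}$$

For (ii), if $m(t)>y_a+2\varepsilon$, use the ceiling. If $m(t)\le y_a+2\varepsilon$, optimism forces $x_a(t)<m(t)-\beta<y_a$. So $c$ is active and overrated at $t$, and the backward barrier applies:

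$$x_c(s)\ge x_c(t)\ge m(t)-\varepsilon>x_a(t).\tag{2}$$

For (iii), suppose both conditions hold. Pessimism, applied to the action in $\{a,c\}$ active at $s$, gives $m(s)<y_a$. The ceiling then gives $m(t)\le y_a+2\varepsilon$, so (2) holds. Optimism gives $x_c(t)\ge y_c+\beta$, and hence $m(s)\ge x_c(s)>y_c+2\varepsilon$. So (1) holds as well. But (1) and (2) contradict each other. ∎

Assumption 2 is used only in the next lemma.

**Lemma 5.** There is $\beta_0>0$ such that every late interval in which at least three actions are used contains a $\beta_0$-signed time.

**Lemma 6.** If $|I|\ge3$, then $x(u)$ converges.

*Proof.* Suppose not. Then there is $\ell\in(0,\beta_0/4]$ such that, from every starting time, the path eventually moves by $\ell$. Put $\beta=\beta_0/2$, take $\gamma$ from Lemma 3, and choose $0<\varepsilon<\min\{\beta/2,\gamma/8\}$. Start at a late time $t_0$.

Let $s_j$ be the first $\beta_0$-signed time at or after $t_{j-1}$. It exists by Lemma 5 and because the set of such times is closed. Let $t_j>s_j$ be the first time with $\|x(t_j)-x(s_j)\|=\ell$.

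At most two actions are used in $[t_j,s_{j+1}]$. Otherwise three would be used in $[t_j,s']$ for some $s'<s_{j+1}$, and Lemma 5 would give an earlier signed time.

An action within $\beta$ of the maximum at some time in $[s_j,t_j]$ is within $\beta+2\ell\le\beta_0$ of the maximum at $s_j$. It therefore stays on the same side of its target, at distance at least $\beta$, throughout $[s_j,t_j]$. Thus, if $s_j$ is pessimistic, this interval is rising and $t_j$ is $\beta$-pessimistic. If $s_j$ is optimistic, the interval is falling.

Suppose some $s_j$ is pessimistic. By Lemma 4(iii), so is $s_{j+1}$. By Lemmas 3 and 4(i),

$$m(s_{j+1})\ge m(s_j)+\gamma/2.$$

Repeating the argument makes $m$ unbounded above. If instead every $s_j$ is optimistic, Lemmas 3 and 4(ii) give $m(s_{j+1})\le m(s_j)-\gamma/2$ for all $j$. Both cases contradict the boundedness of $m$. ∎

*Proof of Theorem 1.* Let $(\alpha_{t_j},\mu_{t_j})\to(\alpha,\mu)$. Pass to a subsequence along which $q(N(t_j))\to q^*$ and $x(t_j)\to x^*$. The distribution $\alpha$ is supported on $I$, and $q^*$ minimizes $\sum_a\alpha_af_a$ over $\Theta$ by continuity. Consistency follows from (L). For optimality, by (L) it suffices to show that $x_a^*$ is a maximal coordinate whenever $\alpha_a>0$.

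This is trivial if $|I|=1$. If $|I|\ge3$, Lemma 6 and (G) show that every coordinate of $x^*$ is maximal. In that case all actions in $I$ are best responses to $\mu$, which also proves part 2.

Finally, let $I=\{a,b\}$. Then $x$ is a continuous function of $p=N_a/(N_a+N_b)\in(0,1)$, and it extends continuously to $[0,1]$. Indeed, if $N_b$ is fixed and $N_a\to\infty$, Lemma 1(b) shows first that $x_a$ is monotone and then that $x$ is Cauchy. The other endpoint is symmetric.

Suppose $\alpha_a>0$ and $x_a^*<x_b^*$. Then $x_a<x_b$ on a closed interval $[p_1,p_2]$ with $0<p_1<\alpha_a$ that is a neighborhood of $\alpha_a$ in $[0,1]$. At late times when $p$ lies in this interval, only $b$ is active and $p$ decreases. Since $a$ is played infinitely often, $p$ must leave through $p_1$, and it can never rise above $p_1$ again. This contradicts $p(t_j)\to\alpha_a$. ∎

### 3.3 Diminishing Returns and Overconfidence

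**Corollary 1 (Diminishing returns).** Under Assumption 1, suppose the actions are distinct real numbers and $a\mapsto V_a(\theta_a(\omega))$ is strictly concave for every $\omega$. Then Theorem 1 applies, and the agent eventually uses one action or two adjacent actions. Moreover, $\alpha_t$ converges almost surely, unless the cost vector lies in a Lebesgue-null set determined by $F$, the subjective model and $P$.

*Proof.* Expected utility under any posterior is strictly concave in the action. It therefore has at most two maximizers, and they are adjacent. If $I=\{a,b\}$, applying (G) and (L) along the switching times makes both actions best responses to one posterior.

If $\alpha_t$ does not converge, its limit points contain a nondegenerate interval of equilibrium mixtures of $a$ and $b$. On this interval, the difference between their expected payments at the best fit equals $c_a-c_b$. That difference is a function of the mixture that does not involve the costs. Only countably many values can be taken by a function constantly on a nondegenerate interval. The exceptional costs therefore lie in countably many hyperplanes. ∎

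The proof uses payoffs only through the $V_a$, so it also covers the monopolist of Nyarko (1991) with any finite grid of positive prices. She believes that demand at price $a$ is $\omega_1-\omega_2a$ plus standard Gaussian noise, with $\omega_2>0$ on $\Omega$. True demand at each price may have any distribution with finite variance.

For the next result, let

$$v^*=\min_{\omega\in\Omega}\max_{a\in A}V_a(\theta_a(\omega)).$$

Call the agent *overconfident* if each action $a$ is overrated at every $z\in Z_a$ with $V_a(z)\ge v^*$. With two outcomes, this holds whenever the true utility of every action is below $v^*$. He may still underrate actions that he does not choose.

**Corollary 2 (Overconfidence).** Under Assumption 1, suppose the $V_a$ are affine with positive slopes and the agent is overconfident. Then Theorem 1 applies. Almost surely, $\max_a\mathbf E_{\mu_t}[V_a(\theta_a)]\to v^*$, and the posterior mean approaches the set of parameters attaining $v^*$.

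*Proof.* The mean of any posterior lies in $\Omega$, so every best response has perceived utility at least $v^*$. This gives Assumption 2.

Let $(\alpha,\mu)$ be an equilibrium, and let $\bar\omega$ be the mean of $\mu$. By convexity, $\bar\omega$ minimizes $\sum_a\alpha_af_a(\theta_a(\omega))$. The actions in the support of $\alpha$ are optimal and overrated at $\bar\omega$. So

$$\sigma_a\propto\alpha_af_a'(\theta_a(\bar\omega))/V_a'$$

defines a distribution with the same support. The first-order condition at $\bar\omega$ becomes

$$\sum_a\sigma_aV_a(\theta_a(\omega))\ge\sum_a\sigma_aV_a(\theta_a(\bar\omega))=\max_aV_a(\theta_a(\bar\omega))\qquad\text{for all }\omega\in\Omega.$$

Thus $(\sigma,\bar\omega)$ is a saddle point, and its value is $v^*$. Apply this to every limit point in Theorem 1. ∎

Reversing the rescaling turns any saddle point into an equilibrium. For an overconfident agent, finding an equilibrium therefore reduces to one linear program and an evaluation of each $f_a'$.

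## 4 Obstacles to Convergence

Neither convexity of the belief set nor Assumption 2 can be removed from Theorem 1. In both examples the agent is myopic, the outcome is success or failure, and the contract pays $1$ for success and $0$ for failure.

**Instance 1 (A nonconvex belief set).** Three actions cost $0$, $0.16$ and $0.32$, and in truth they always fail. The agent has two candidate vectors of success probabilities,

$$b=(0.60,\,0.66,\,0.70),\qquad b'=(0.20,\,0.535,\,0.85).$$

Both have diminishing returns. His prior gives $b'$ weight $1/3$.

At weight $1/3$, both increments in expected pay are below $0.16$, so he chooses action 1. Failure doubles the odds of $b'$, giving it weight $1/2$. The increments are now $0.1975$ and $0.1775$, so he chooses action 3. Failure halves the odds and restores the prior.

The frequencies converge to $(1/2,0,1/2)$. This is not an equilibrium, because no posterior makes both 1 and 3 optimal. If the agent instead had a uniform prior on the segment from $b$ to $b'$, Corollary 1 would apply.

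**Instance 2 (A mixed three-way tie).** The prior is uniform on $[0.3,0.7]$ and all costs are zero. The subjective success probabilities are $\theta_1=\theta_2=\omega$ and $\theta_3=2\omega-1/2$. In truth, action 1 always succeeds and the others always fail. All three tie at $\omega=1/2$, where only action 1 is underrated.

Suppose the agent breaks ties in favor of action 1. He then solves the two-action problem $\{1,3\}$. This problem has no pure equilibrium, and a mixed equilibrium requires best fit $\omega=1/2$, that is, $-2\alpha_1+4\alpha_3=0$. By Theorem 1, from any history his frequencies approach $(2/3,0,1/3)$.

Wait for a period $t$ at which the frequencies are within $1/j$ of this vector and the posterior mean is at most $1/2$. Let him then play action 2 for $t$ periods. Each failure lowers the posterior mean, so this remains optimal. Repeat the two phases for $j=1,2,\dots$

Then $(1/3,1/2,1/6)$ is a limit point. Its weighted divergence has derivative $1$ at $\omega=1/2$, so its best fit is below $1/2$, where action 3 is not optimal. This limit point is not an equilibrium.

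## 5 Optimal Contracts with Many Actions

We now let $R$ be finite and impose the spanning condition of Grossman and Hart (1983) on the agent's beliefs. An instance consists of the following rational data.

- Outcomes $R$, costs $c_1<\dots<c_n$ with $n\ge2$, and arbitrary full-support distributions $F_1,\dots,F_n$.
- Distinct distributions $G_0,G_1$ with $G_0+G_1>0$, which define $B_a(r\mid z)=(1-z)G_0(r)+zG_1(r)$.
- Beliefs $b^1,\dots,b^k\in(0,1)^n$. For each $j$, the slopes $(b^j_{a+1}-b^j_a)/(c_{a+1}-c_a)$ are positive and strictly decreasing in $a$.

The agent entertains all mixtures of these beliefs, so $\Omega$ is the simplex of mixture weights. Under contract $P$,

$$V_a(z)=\langle G_0,P\rangle+wz-c_a,\qquad w=\langle G_1-G_0,P\rangle .$$

If $w\le0$, action 1 is strictly dominant. If $w>0$, Corollary 1 applies, with action $a$ identified with the number $c_a$. By the law of large numbers, under every contract, each limit point of the principal's average revenue is almost surely the revenue of an equilibrium.

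**Theorem 2.** There is a polynomial-time algorithm that computes a contract and a Berk-Nash equilibrium distribution maximizing the principal's revenue. The contract pays on at most one outcome, and the output consists of real algebraic numbers.

In the success/failure case $R=\{0,1\}$, $G_0=\delta_0$, $G_1=\delta_1$, let $\Gamma$ be the supremum over contracts of the revenue in the worst equilibrium. In time polynomial in the input size and $\log(1/\epsilon)$, one can compute a contract under which the lower limit of average revenue is almost surely at least $\Gamma-\epsilon$. The same contract works for every admissible prior and every asymptotically myopic agent.

The proof is in Appendix B. An equilibrium mixes two adjacent actions, and optimality only needs to be checked against their neighbors. The equilibrium conditions therefore involve at most six real variables, regardless of $n$, $k$ and $|R|$. Consistency is a first-order condition in rational functions, so no logarithms have to be evaluated.

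## 6 Conclusions and Discussions

For generalized linear beliefs, the number of actions is not itself an obstacle to Berk-Nash equilibrium. Learning approaches equilibrium whenever mixed three-way ties are absent, in particular under diminishing returns or overconfidence. Under diminishing returns and spanning, the resulting contract design problem is tractable.

Our results give no rate of convergence and do not say which equilibrium is selected. The best equilibrium in Theorem 2 is an upper bound on long-run revenue and need not be reached. Instance 2 uses the freedom to break ties, and we have not settled whether generic instances with mixed three-way ties can cycle. The proof also uses that $\Omega$ is a polytope, which leaves general convex parameter sets open.

## A Missing Proofs for Convergence

We begin with a fact about polytopes.

**Lemma 7.** For every polytope $\Theta\subset\mathbb R^I$ there is $\kappa>0$ with the following property. Suppose distinct points $\theta,\theta'$ minimize $\langle g,\cdot\rangle$ and $\langle g',\cdot\rangle$ over $\Theta$, respectively, and put $D=\theta'-\theta$. Then some coordinate $a$ satisfies

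$$|D_a|\ge\|D\|/\kappa\qquad\text{and}\qquad(g_a'-g_a)D_a\le0 .$$

*Proof.* Write $\Theta=\{v:Mv\le h\}$, adding redundant constraints so that the rows of $M$ include the unit vectors. Consider the cone of vectors $v$ such that each $(Mv)_i$ is either zero or has the sign of $(MD)_i$.

Only finitely many such cones arise as $D$ varies, and each is polyhedral. Fix a finite set of nonzero generators for each. Let $\kappa_0$ bound $\|v\|/|v_a|$ over all these generators $v$ and all their nonzero coordinates $a$.

Write $D=\sum_jv^j$, where each $v^j$ is a positive multiple of a generator of the cone of $D$. Each $(Mv^j)_i$ lies between $0$ and $(MD)_i$. Hence both $\theta+v^j$ and $\theta'-v^j$ belong to $\Theta$, and

$$\langle g,v^j\rangle\ge0\ge\langle g',v^j\rangle .$$

So some coordinate $a(j)$ has $v^j_{a(j)}\ne0$ and $(g'_{a(j)}-g_{a(j)})v^j_{a(j)}\le0$. Let $S$ be the set of these coordinates. Every nonzero $v^j_a$ has the sign of $D_a$. Therefore $(g'_a-g_a)D_a\le0$ for $a\in S$, and

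$$\|D\|\le\kappa_0\sum_j|v^j_{a(j)}|\le\kappa_0\sum_{a\in S}|D_a| .$$

Take $\kappa=\kappa_0|I|$. ∎

**Proof of Lemma 1.** A minimizer of a differentiable function over $\Theta$ also minimizes the linear function given by its gradient there. We apply Lemma 7 to these gradients.

(a) Let $\hat\theta\ne q=q(N)$ be a minimizer, and put $D=\hat\theta-q$. Lemma 7 gives a coordinate with $|D_a|\ge\|D\|/\kappa$ and

$$D_a\big(\hat f_a'(\hat\theta_a)-f_a'(q_a)\big)\le0 .$$

Since $f_a'$ is increasing, it follows that $|f_a'(\hat\theta_a)-f_a'(q_a)|\le\delta$. The inverse of $f_a'$ is uniformly continuous on $f_a'(Z_a)$. For small $\delta$ we therefore have $|D_a|\le\ell/\kappa$, and so $\|D\|\le\ell$.

(b) Put $q=q(N)$, $q'=q(N')$ and $D=q'-q$. Lemma 7 gives a coordinate with $|D_a|\ge\|D\|/\kappa$ and

$$D_a\big(N_a'f_a'(q_a')-N_af_a'(q_a)\big)\le0 .$$

Strict convexity gives $D_aN_a\big(f_a'(q_a')-f_a'(q_a)\big)>0$. Subtracting,

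$$(N_a'-N_a)\,D_a\,f_a'(q_a')<0 .$$

Thus $N_a'>N_a$, and action $a$ either moves up and ends underrated, or moves down and ends overrated. The functions $V_b$ and their inverses are uniformly continuous. Hence $\|x(N')-x(N)\|\ge\ell$ gives positive lower bounds, independent of $N$ and $N'$, on $\|D\|$, then on $|D_a|$, and then on $|x_a(N')-x_a(N)|$. ∎

**Proof of Lemma 2.** We may generate the successive outcomes of each action from its own i.i.d. sequence. For $a\in I$, let $\hat f_{t,a}(z)$ be the average of $-\log B_a(r\mid z)$ over the outcomes of $a$ observed up to period $t$.

The derivative of this loss is integrable, since it lies between two integrable difference quotients. By the strong law, $\hat f_{t,a}'\to f_a'$ almost surely at all rational points of the open interval in Assumption 1. These functions are monotone and the limit is continuous, so the convergence is uniform on $Z_a$.

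For late $t$, the posterior density is proportional to $\pi(\omega)e^{-L_t(\omega)}$, where

$$L_t(\omega)=\sum_{a\in I}N_a(t)\hat f_{t,a}(\theta_a(\omega)).$$

Here $\pi$ is the prior density times the finitely many likelihood factors from actions outside $I$. It does not depend on $t$, and it is bounded above and away from zero.

Let $\hat\omega_t$ minimize $L_t$, and write $\hat\theta_{t,a}=\theta_a(\hat\omega_t)$. By Lemma 1(a), $\|\hat\theta_t-q(N(t))\|\to0$.

Put $H=L_t-L_t(\hat\omega_t)\ge0$. For $j\ge1$, contracting $\{H\le j\}$ toward $\hat\omega_t$ by the factor $1/j$ maps it into $\{H\le1\}$, by convexity. Hence $\operatorname{vol}\{H\le j\}\le j^d\operatorname{vol}\{H\le1\}$. Summing over the sets $\{j-1\le H<j\}$ gives

$$\mathbf E_{\mu_t}[H]\le\frac{\sup\pi}{\inf\pi}\sum_{j\ge1}j^{d+1}e^{2-j}=:K<\infty .$$

The first-order condition at $\hat\omega_t$ and convexity of each summand give, for every $a\in I$,

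$$H(\omega)\ge N_a(t)\int_{\hat\theta_{t,a}}^{\theta_a(\omega)}\big(\hat f_{t,a}'(z)-\hat f_{t,a}'(\hat\theta_{t,a})\big)\,dz .$$

Fix $\ell>0$. By strict convexity of $f_a$, compactness, and uniform convergence of the derivatives, there is $\eta>0$ such that, for late $t$, this integral is at least $\eta$ whenever $|\theta_a(\omega)-\hat\theta_{t,a}|\ge\ell/2$. By Markov's inequality, that event has posterior probability at most $K/(\eta N_a(t))$, which tends to zero. ∎

**Proof of Proposition 1.** Let $W(\mu)$ be the agent's optimal discounted utility at posterior $\mu$. It is a supremum of linear functionals of $\mu$ with uniformly bounded integrands. So it is convex and Lipschitz in total variation. Let $W_a(\mu)$ be its subjective expectation after one observation from action $a$. Since the agent could ignore that observation, $W_a(\mu)\ge W(\mu)$.

The subjective expected $L^1$ distance between $\mu_t$ and its update after action $a$ is at most

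$$\iint\big\|B_a(\cdot\mid\theta_a(\omega))-B_a(\cdot\mid\theta_a(\omega'))\big\|_1\,d\mu_t(\omega)\,d\mu_t(\omega').$$

By Scheffé's lemma, $z\mapsto B_a(\cdot\mid z)$ is continuous into $L^1$, and hence uniformly continuous on $Z_a$. Lemma 2 holds for any policy, so the displayed quantity tends to zero for $a\in I$. Thus $W_{a_{t+1}}(\mu_t)-W(\mu_t)\to0$. By the Bellman equation and $W_b\ge W$ for all $b$, this difference bounds the current utility the agent gives up by choosing $a_{t+1}$. ∎

**Proof of Lemma 3.** Consider falling intervals first. We prove the statement for all $\ell$ by induction on the number $k$ of actions used. It is vacuous for $k=0$.

Assume it for at most $k-1$ actions. Then, for every $\eta>0$, late falling intervals $[s,t]$ with at most $k-1$ used actions satisfy

$$m(t)\le m(s)+\eta .\tag{3}$$

Otherwise their displacement would exceed $\eta$, and the induction hypothesis would give $m(t)<m(s)$.

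We claim that for each $\ell>0$ there is $\gamma'>0$ such that late falling intervals with at most $k$ used actions and displacement at least $\ell$ satisfy

$$m(t)\le\max_{[s,t]}m-\gamma'.\tag{4}$$

Write $\psi=\psi(\ell)$. By (P), some used action has $x_a(t)\le x_a(s)-\psi$. Let $u$ be the end of its last use in $[s,t]$. Then $[u,t]$ is falling and uses at most $k-1$ actions. There are two cases.

- If $x_a(u)-x_a(t)\ge\psi/2$, the induction hypothesis makes $m(t)$ smaller than $m(u)$ by a fixed positive amount.
- Otherwise (G) gives $m(u)\le x_a(u)+\psi/8\le m(s)-3\psi/8$. By (3), $m(t)\le m(u)+\psi/8\le m(s)-\psi/4$.

This proves (4).

Now let $t^*$ maximize $m$ on $[s,t]$. If $m(t^*)\ge m(s)+\gamma'/2$, apply (4) to $[s,t^*]$ with $\gamma'/2$ in place of $\ell$. For late $s$ this gives $m(t^*)<m(t^*)$, which is absurd. Hence $m(t^*)<m(s)+\gamma'/2$, and (4) yields $m(t)\le m(s)-\gamma'/2$. This completes the induction.

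The argument used only continuity, (G), and the fact that on each subinterval with displacement at least $\ell$ some used action loses at least $\psi(\ell)$. By (P), a rising interval has these same properties when read backward in time. This proves the second assertion. ∎

**Proof of Lemma 5.** We first show that, for some $\eta>0$, every late time is $\eta$-signed or has at most two coordinates within $\eta$ of the maximum.

If not, there are times $u_j\to\infty$ that are not $(1/j)$-signed and have three coordinates within $1/j$ of the maximum. A limit point $x^*$ of $x(u_j)$ has at least three maximal coordinates. By (L) and Assumption 2, all its maximal coordinates lie strictly on the same side of their targets. So every time at which $x$ is close enough to $x^*$ is signed with a fixed positive margin, a contradiction.

Consider a late interval that uses at least three actions, and assume (G) holds with $\varepsilon=\eta/2$. The interval contains a run $[s,t]$ of some action $a$ that is preceded by an action $b$ and followed by a different action $c$. Otherwise its runs would alternate between two actions.

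Suppose $[s,t]$ contains no $\eta$-signed time. Since $a$ is within $\eta$ of the maximum throughout, the closed sets

$$T_e=\{u\in[s,t]:x_e(u)\ge m(u)-\eta\},\qquad e\in I\setminus\{a\},$$

are pairwise disjoint. We have $s\in T_b$ and $t\in T_c$. Since $[s,t]$ is connected, some $u$ belongs to none of these sets. At that time, $a$ leads every other action by more than $\eta$.

At time $t$, its lead over $c$ is at most $\eta/2$. Hence $\|x(t)-x(u)\|\ge\eta/4$. By (P), $a$ advances by at least $\psi(\eta/4)$ on $[u,t]$, so $|x_a(u)-y_a|\ge\psi(\eta/4)$. Thus $u$ is $\beta_0$-signed for $\beta_0=\min\{\eta,\psi(\eta/4)\}$. ∎

## B Missing Proofs for Optimal Contracts

We use the following standard result (Basu, Pollack and Roy, 2006, Chapters 13–14). Consider a first-order formula over the reals with rational coefficients and a fixed number of variables. One can eliminate its quantifiers, decide whether it is satisfiable, and find a real algebraic solution if one exists. The running time is polynomial in the formula's length, its degrees, and the bit size of its coefficients.

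**Proof of Theorem 2.** Among contracts with $w\le0$, the zero contract is best. We may therefore restrict attention to $w\ge0$.

Utilities are affine in the indices and the set of best fits is convex. So an equilibrium posterior can be replaced by a point mass at its mean. By concavity, every equilibrium has the form

$$\alpha=(1-p)\delta_a+p\,\delta_{a+1}$$

for some $a<n$ and $p\in[0,1]$. An action is optimal exactly when it is at least as good as its neighbors.

Fix $a$, and let $z$ consist of the coordinates $a-1,a,a+1,a+2$ of the index vector, omitting any that do not exist. The distribution $\alpha$ is an equilibrium at slope $w\ge0$ exactly when some $z$ satisfies the following conditions.

1. $z$ lies in the convex hull of the corresponding projections of $b^1,\dots,b^k$.
2. If $p<1$, then $wz_a-c_a\ge wz_i-c_i$ for each neighbor $i$ of $a$. If $p>0$, the same holds for $a+1$.
3. For every $j$,
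$$(1-p)f_a'(z_a)(b_a^j-z_a)+p\,f_{a+1}'(z_{a+1})(b_{a+1}^j-z_{a+1})\ge0 .$$

The third condition is the first-order condition for consistency, which is necessary and sufficient by convexity.

The hull in the first condition has dimension at most four, so its defining inequalities can be computed in polynomial time. In the third condition,

$$f_a'(z_a)=-\sum_rF_a(r)\frac{G_1(r)-G_0(r)}{(1-z_a)G_0(r)+z_aG_1(r)} .$$

All denominators are positive. Clearing them gives polynomials of degree $O(|R|)$ and polynomial bit size. The three conditions therefore define a closed semialgebraic set $E_a$ of triples $(w,p,z)$, in at most six variables, with a description of polynomial size.

Write $F_\alpha=(1-p)F_a+pF_{a+1}$. Given $(w,\alpha)$, the cheapest contract minimizes $\langle F_\alpha,P\rangle$ subject to $P\ge0$ and $\langle G_1-G_0,P\rangle=w$. This linear program has a solution that pays $w/(G_1(r)-G_0(r))$ on one outcome $r$ with $G_1(r)>G_0(r)$, and nothing elsewhere. Its revenue is

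$$\sum_{r'}r'F_\alpha(r')-\frac{wF_\alpha(r)}{G_1(r)-G_0(r)} .$$

For each pair $(a,r)$, maximize this polynomial over $E_a$. When $E_a$ is nonempty the maximum is attained, because full support makes the objective tend uniformly to $-\infty$ as $w\to\infty$. Being a maximizer is a first-order condition in at most twelve variables, so a maximizer can be found in polynomial time. Return the best of these at most $n|R|$ candidates.

In the success/failure case, subtracting $P(0)$ from both payments preserves the equilibria and weakly raises revenue when $w\ge0$. So it suffices to pay $w$ for success only. Consider the statement that every equilibrium at slope $w$ has revenue at least $v$:

$$\forall p,z:\quad\bigwedge_{a<n}\Big[(w,p,z)\in E_a\ \Rightarrow\ (1-w)\big((1-p)F_a(1)+pF_{a+1}(1)\big)\ge v\Big].$$

Reusing the same four variables for $z$ in every conjunct gives a formula in at most eight variables. We can therefore compute $\Gamma$, and a slope $w\ge0$ satisfying the formula with $v=\Gamma-\epsilon$, in the stated time. As noted before the theorem, every limit point of average revenue is almost surely an equilibrium revenue. This gives the guarantee. ∎
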